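# Checking monotonicity with penalized splines: a short consistency proof under a sharp tail condition

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Generalized cross-validation; heavy tails; model selection; monotone regression; penalized splines.

*MSC 2010:* Primary 62G08; secondary 62G20.

*Abstract:* Meyer (2012) states that generalized cross-validation chooses consistently between monotone and unconstrained quadratic penalized splines. A short, self-contained proof is given under her assumptions on smoothness, knots and penalty, for a design density bounded away from zero. For a regression function with positive derivative, the proof allows $k=O(n^{2/7})$ knots and requires the largest absolute error to be $o_p(n/k^2)$. This requirement is automatic if $k=O(n^{1/4})$ or if the errors have a finite absolute moment of order $7/3$. It is missing from the original statement, which is shown to be false whenever the requirement fails. For a function with negative derivative on an interval, finite variance and $k=o(n)$ suffice.

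## 1. INTRODUCTION AND BACKGROUND

Suppose that responses are observed at points $x_1,\ldots,x_n$ of $[0,1]$ according to

$$y_i=f(x_i)+\sigma\epsilon_i, \tag{1}$$

where $\sigma>0$ and the errors are independent draws from a fixed distribution with mean zero and variance one. Eilers & Marx (1996) estimated $f$ by a spline, penalizing differences of its B-spline coefficients. Meyer (2012) added shape constraints, and proposed to check monotonicity by comparing the generalized cross-validation (GCV) scores of the constrained and unconstrained fits. Her Theorem 1 asserts that this check is consistent for quadratic splines with a third-order penalty.

Her proof, the only one known to us, rests on two lemmas and two substantial imported results. One is a uniform bound for the error of the $L_2$ spline projection, for which she cites Huang (1998). The other is the convergence rate of Claeskens, Krivobokova, & Opsomer (2009), which depends on eigenvalue asymptotics for the penalty.

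The proof given here needs neither result. The slope of the fit at a knot is an inner product with a certain spline, and three-point interpolation bounds that spline. Substituting it in the normal equations splits the error in the slope into three terms. Two are handled by the Cauchy–Schwarz inequality and the third by Markov's inequality. The argument also exposes a tail condition that the original statement omits. We show that this condition is necessary, so that the assertion for increasing functions is proved for exactly those error distributions for which it is true.

Several ideas are borrowed. The overall plan is Meyer's: show that the unconstrained fit is already monotone when $f$ increases, and compare residual sums of squares otherwise. Our Lemma 1 is a standard type of inverse inequality, a discrete relative of her lemma on parabolas. Reproducing kernels were used for uniform bounds on smoothing splines by Eggermont & LaRiccia (2006). The truncation step is that of Fuk & Nagaev (1971). Chen & Christensen (2015) give related uniform rates for unpenalized series estimators with heavy-tailed errors.

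Section 2 fixes the notation, and Section 3 states the theorem and the converse result. Section 4 treats a rescaled penalty, and Section 5 gives two counterexamples. The proofs are in the Appendix, of which only the first part is needed for Theorem 1.

## 2. CONSTRAINED PENALIZED SPLINES

Let $\mathcal S$ be the space of continuously differentiable quadratic splines with knots $0=t_1<\cdots<t_k=1$. Its dimension is $m=k+1$. Since $s'$ is piecewise linear, $s\in\mathcal S$ is nondecreasing exactly when all $s'(t_j)\ge0$. Write $(u,v)$ and $\|u\|$ for the Euclidean inner product and norm of $\Re^n$, applied to functions through their values at the design points.

If $s$ has B-spline coefficients $b_1,\ldots,b_m$, its penalized sum of squares is

$$\|y-s\|^2+\lambda J(s),\qquad J(s)=\sum_{j=4}^m(\Delta^3b_j)^2. \tag{2}$$

The unconstrained fit $\tilde f$ minimizes (2) over $\mathcal S$, and the constrained fit $\hat f$ minimizes it over the nondecreasing members of $\mathcal S$. As in Meyer's construction, $\|s\|^2+\lambda J(s)$ is taken to be positive definite. With $J(\cdot,\cdot)$ the bilinear form of $J$, the normal equations are

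$$(y-\tilde f,s)=\lambda J(\tilde f,s),\qquad s\in\mathcal S. \tag{3}$$

Taking $s=\tilde f$ shows that $\|\tilde f\|\le\|y\|$.

The GCV score of a fit is its residual sum of squares divided by $(1-\mathrm{edf}/n)^2$. For $\tilde f$, the effective degrees of freedom (edf) is the trace of the smoother matrix. For $\hat f$, it is the corresponding trace when (2) is minimized over the subspace of splines whose slope vanishes at every knot where $\hat f'$ does. This subspace is the span of the cone face used by Meyer. Both traces lie in $[0,m]$, and they agree if $\hat f'$ is positive at every knot.

The assumptions are

(A1) $f\in C^3[0,1]$;

(A2) the design follows a density $g$ that is bounded away from zero on $[0,1]$;

(A3) the ratio of the longest knot interval to the shortest is bounded;

(B) $k\sim C_1n^\nu$ for some $C_1>0$ and $\nu\ge1/7$, and $\lambda$ ranges over a finite set $\Lambda=\Lambda_n\subset[0,\infty)$ with $\max\Lambda=O(n^{1/7})$.

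Condition (B) contains both of Meyer's alternatives (B1) and (B2). She states (A2) informally, as following a density $g>0$. We take it to mean that the empirical distribution function $G_n$ and the distribution function $G$ of $g$ satisfy $\sup|G_n-G|=o(k^{-1}+n^{-1/3})$. This includes the designs of Claeskens, Krivobokova, & Opsomer (2009), on which her proof relies. It also includes almost every sequence sampled from $g$, so a random design independent of the errors is handled by conditioning. Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large.

Two elementary facts will be used. The B-spline differentiation formula (de Boor, 2001, chapter X) reads $b_{j+1}-b_j=\frac12(t_{j+1}-t_{j-1})s'(t_j)$ for $1\le j\le k$. Here the auxiliary knots $t_0\le0$ and $t_{k+1}\ge1$ are, as usual, within $O(1/k)$ of the endpoints. Hence

$$J(s)\le Ck^{-2}\sum_{j=1}^k s'(t_j)^2. \tag{4}$$

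Next, let $\bar f$ be the spline with $\bar f(0)=f(0)$ whose derivative interpolates $f'$ at the knots. Linear interpolation of a $C^2$ function has error $O(k^{-2})$, so

$$\bar f'(t_j)=f'(t_j),\qquad \|f-\bar f\|\le Cn^{1/2}k^{-2},\qquad J(\bar f)\le C. \tag{5}$$

## 3. CHECK FOR VALIDITY OF SHAPE ASSUMPTIONS

Each version of the fit is scored by its smallest GCV value over $\Lambda$. The lower score is chosen, and ties go to the constrained version. The tail condition is

(T) $\max_{i\le n}|\epsilon_i|=o_p(n/k^2)$.

If $E|\epsilon_1|^r<\infty$, the union bound gives $\max_i|\epsilon_i|=o_p(n^{1/r})$. Thus (T) follows from model (1) alone when $k=O(n^{1/4})$, which includes (B1). It holds for all $k=O(n^{2/7})$ when $E|\epsilon_1|^{7/3}<\infty$.

**Theorem 1.** *Let (A1)–(A3) and (B) hold.*

*(i) Suppose that $f'\ge\xi>0$ on $[0,1]$, that $k=O(n^{2/7})$, and that (T) holds. With probability tending to one, $\hat f=\tilde f$ for every $\lambda\in\Lambda$ and the constrained version is chosen.*

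*(ii) Suppose that $f'\le-\xi<0$ on $[a,b]$, where $0\le a<b\le1$, and that $k=o(n)$. With probability tending to one, the unconstrained version is chosen.*

Meyer states the selection result in (i) for the slightly smaller range $k=O(n^{2/7-\eta})$, $\eta>0$, but without (T). Throughout her range the condition is necessary.

**Theorem 2.** *Let (A2), (A3) and (B) hold with $\nu<2/7$, and suppose that (T) fails. Then there is a $\xi>0$ such that, for $f(x)=\xi x$, the probability of choosing the constrained version does not tend to one.*

The bound $k=o(n)$ in (ii) is implicit in her treatment: the theorem is introduced for slowly growing $k$, and the rate result she cites assumes this bound. Section 5 shows that it cannot be omitted.

## 4. EXTENSIONS

Difference and derivative penalties of order $q$ differ in scale by a factor $k^{2q-1}$; see Kalogridis & Van Aelst (2020). Meyer's conditions on $\lambda$ come from the theory of derivative penalties, so her theorem might also be read on that scale. For quadratic splines the analogue of $\int(s''')^2$ is

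$$J^*(s)=k\sum_{j=2}^{k-1}\left[s''(t_j+)-s''(t_j-)\right]^2,$$

which equals $k(k-1)^4J(s)$ when all knots, including the auxiliary ones, are equally spaced. The squared-error rate $n^{-6/7}$ quoted in her proof belongs to two regimes on this scale: either $k$ or $\lambda$ has exact order $n^{1/7}$. In both, finite variance is enough.

**Proposition 1.** *Replace $J$ by $J^*$, and assume (A1)–(A3), (B) and $k=o(n)$. If $\nu=1/7$ or $\min\Lambda\ge cn^{1/7}$, then Theorem 1 holds without (T) and without the bound $k=O(n^{2/7})$.*

## 5. EXAMPLES AND DISCUSSION

For a counterexample to the original statement, take equally spaced design points and knots, $k\sim n^{0.27}$ and $\lambda=n^{1/7}$. Let the errors be standardized Student variables with $2.1$ degrees of freedom. All of Meyer's hypotheses hold. But $n\Pr(|\epsilon_1|>n/k^2)$ has order $n^{1-0.46\times2.1}\to\infty$, so (T) fails and Theorem 2 applies.

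The step that fails in the original proof is the appeal to the rate $n^{-6/7}$. By Lemma 1 below, $\lambda J(s)=o(1)\|s\|^2$ uniformly on $\mathcal S$. The fit therefore has average variance of order $k/n$, as if it were unpenalized.

The second example concerns part (ii) with $\nu\ge1$. Take $k\ge4n$ equally spaced knots, $\lambda=1/n$, $x_i=i/n$ for $i\ge2$, and $x_1=x_2$. Let $f(x)=-x$, $\sigma=1/10$, and let the errors be random signs. Every proper initial segment of the responses has a larger mean than the remaining responses. The best nondecreasing fit is therefore constant, with edf $=1$ and GCV score $O(n)$.

For the unconstrained smoother matrix $H$, the number $1-H_{ii}$ is the minimum of (2) when $y$ is the $i$th unit vector. For $i\ge3$, the sum of the B-splines that are nonzero at $x_i$ interpolates this vector, so $1-H_{ii}=O(\lambda)$. Thus $n-\mathrm{edf}=O(1)$. When $\epsilon_1\ne\epsilon_2$ the residual sum of squares is at least $2\sigma^2$, so the GCV score is at least $cn^2$. The wrong version is chosen with probability at least $1/2$.

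The proof of Theorem 1 is short because only the signs of the fitted slopes matter. The crude approximation (5) is enough for this, and no optimal rate, eigenvalue estimate or uniform stability theorem is required. The noise term in the slope does not involve $\lambda$, so the number of candidate penalty parameters is unrestricted.

## APPENDIX

All order symbols are uniform in $j$ and in $\lambda\in\Lambda$.

### Proof of Theorem 1

**Lemma 1.** *Under (A2) and (A3), with $k=O(n^{2/7})$, every $s\in\mathcal S$ satisfies*

$$\sup s^2\le C\frac kn\|s\|^2,\qquad \sum_js'(t_j)^2\le C\frac{k^3}n\|s\|^2,\qquad J(s)\le C\frac kn\|s\|^2.$$

*Proof.* Cut a knot interval $I$ into five equal parts. For $z_1,z_2,z_3$ in the first, third and fifth parts, Lagrange's interpolation formula gives

$$\sup_I\left\{s^2+|I|^2(s')^2\right\}\le C\left\{s(z_1)^2+s(z_2)^2+s(z_3)^2\right\}. \tag{6}$$

By (A2) and (A3), each part contains at least $cn/k$ design points. Averaging over that many disjoint triples bounds the left side by $C(k/n)\sum_{x_i\in I}s(x_i)^2$. Summing over $I$ gives the first two inequalities, and (4) gives the third. ■

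*Proof of part (i).* By the lemma, $(\cdot,\cdot)$ is an inner product on $\mathcal S$. Let $w_j\in\mathcal S$ represent the slope at $t_j$, so that $(s,w_j)=s'(t_j)$ for all $s\in\mathcal S$. The second inequality of the lemma, followed by the first, gives

$$\|w_j\|^2\le Ck^3/n,\qquad \sup|w_j|\le Ck^2/n. \tag{7}$$

Put $s=w_j$ in (3) and use $f'(t_j)=(\bar f,w_j)$ to obtain

$$\tilde f'(t_j)-f'(t_j)=(f-\bar f,w_j)-\lambda J(\tilde f,w_j)+\sigma(\epsilon,w_j). \tag{8}$$

By Cauchy–Schwarz, (5) and (7), the first term on the right is $O(k^{-1/2})$. For the second, the lemma gives

$$\lambda|J(\tilde f,w_j)|\le C\lambda(k/n)\|y\|\,\|w_j\|=O_p(\lambda k^{5/2}/n)=O_p(n^{-1/7}).$$

For the third, set $X_{ij}=\min\{-(2\sigma/\xi)w_j(x_i)\epsilon_i,\ 1/8\}$. Then $EX_{ij}\le0$, and $\sum_iEX_{ij}^2\le Cn^{-1/7}$ by (7). Since $e^u\le1+u+n^{1/8}u^2$ for $u\le(\log n)/8$, Markov's inequality yields

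$$\Pr\Big(\sum_iX_{ij}\ge1\Big)\le\frac1n\prod_iEe^{X_{ij}\log n}\le\frac1n\exp\left(Cn^{1/8-1/7}\log^2n\right)=O(1/n).$$

So all $k$ sums are less than one with probability $1-O(k/n)$. By (7) and (T), with probability tending to one no $X_{ij}$ is altered by the truncation at $1/8$. On these two events, $\sigma(\epsilon,w_j)>-\xi/2$ for all $j$.

By (8), with probability tending to one, $\tilde f'(t_j)>0$ for all $j$ and $\lambda$. The two fits then coincide and have the same edf, and the tie goes to the constrained version. ■

*Proof of part (ii).* Let $\Pi$ be the orthogonal projection of $\Re^n$ onto the vectors of spline values, and let $R=\|y-\Pi y\|^2=O_p(n)$. For each spline $s$, we have $\|y-s\|^2=R+\|\Pi y-s\|^2$. Since $E\|\Pi\epsilon\|^2\le m=o(n)$,

$$\|\Pi y-f\|\le\|\bar f-f\|+\sigma\|\Pi\epsilon\|=o_p(n^{1/2}).$$

Comparing $\tilde f$ with $\bar f$ in (2) therefore gives

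$$\|y-\tilde f\|^2\le R+\|\Pi y-\bar f\|^2+\lambda J(\bar f)=R+o_p(n).$$

If $\hat f\le f$ at the midpoint of $[a,b]$, monotonicity gives $f-\hat f\ge\xi(b-a)/4$ on the first quarter of $[a,b]$. Otherwise $\hat f-f\ge\xi(b-a)/4$ on the last quarter. In either case $\|f-\hat f\|^2\ge cn$ by (A2), so

$$\|y-\hat f\|^2\ge R+cn-o_p(n).$$

All GCV denominators lie between $(1-m/n)^2$ and $1$, and $m/n\to0$. The unconstrained score is thus the smaller with probability tending to one. ■

### Proof of Theorem 2

Write $Z_j=(\epsilon,w_j)$. The bounds on the first two terms of (8) did not use (T), so for $f(x)=\xi x$,

$$\tilde f'(t_j)=\xi+\sigma Z_j+o_p(1). \tag{9}$$

*Many observations have large weights.* Let $u_i\in\mathcal S$ represent evaluation at $x_i$, so that $u_i'(t_j)=w_j(x_i)$. The numbers $h_i=u_i(x_i)=\|u_i\|^2$ are the diagonal entries of $\Pi$. They sum to $m$, and each is at most $Ck/n$ by Lemma 1. Hence at least $cn$ of them are at least $k/(2n)$. By (A2), at least half of these indices also have $x_i\in[\rho,1-\rho]$, for a small fixed $\rho>0$. Call such indices good.

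Suppose that $i$ is good and $u_i'\ge-\gamma k^2/n$ at every knot, hence everywhere. Then $u_i\ge k/(4n)$ on $[x_i,x_i+1/(4\gamma k)]$. By (A2), $\|u_i\|^2\ge ck/(\gamma n)$ with $c$ independent of $\gamma$, which contradicts $h_i\le Ck/n$ if $\gamma$ is small. A symmetric argument applies to the left of $x_i$. So for a fixed $\gamma>0$ and every good $i$,

$$\min_jw_j(x_i)\le-\gamma k^2/n,\qquad \max_jw_j(x_i)\ge\gamma k^2/n. \tag{10}$$

*One outlier produces a negative slope.* Since (T) fails, there are a $\delta>0$ and a subsequence along which $\pi_n=\Pr(\epsilon_1>\delta n/k^2)\ge\delta/n$, or the same holds for $-\epsilon_1$. We treat the first case along this subsequence; the other case uses the maximum in (10).

As $\pi_n\to0$, there is a set $A$ of good indices with $c\le|A|\pi_n\le1$. For $i\in A$, let $j(i)$ attain the minimum in (10). The variable $Z_{j(i)}-w_{j(i)}(x_i)\epsilon_i$ is independent of $\epsilon_i$, with mean zero and variance $O(k^3/n)$. Chebyshev's inequality gives

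$$\Pr\Big(\min_jZ_j\le-\gamma\delta/2\Big)\ge1-(1-\pi_n)^{|A|}-|A|\pi_nO(k^3/n)\ge c.$$

Take $\xi=\sigma\gamma\delta/6$. Let $\mathcal E$ be the event that $\min_j\sigma Z_j\le-3\xi$ and all remainders in (9) are at most $\xi/4$ in absolute value. Its probability is bounded away from zero. On $\mathcal E$ we have $\min_j\tilde f'(t_j)\le-\xi$ for every $\lambda$.

*GCV then prefers the unconstrained fit.* Work on $\mathcal E$ and put $d=\hat f-\tilde f$. Some $d'(t_j)$ is at least $\xi$, so $\|d\|^2\ge cn/k^3$ by Lemma 1. Therefore

$$\lambda|J(\tilde f,d)|\le C\lambda(k/n)\|y\|\,\|d\|=O_p(\lambda k^{5/2}/n)\|d\|^2,$$

and (3) gives

$$\|y-\hat f\|^2-\|y-\tilde f\|^2=\|d\|^2-2\lambda J(\tilde f,d)=\{1+o_p(1)\}\|d\|^2. \tag{11}$$

Let $N$ be the number of knots at which $\hat f'=0$. At each of them, (9) shows that $|d'(t_j)|\ge\xi/2$ or $\sigma|Z_j|\ge\xi/4$. By (7) and Lemma 1,

$$N\le C\sum_jd'(t_j)^2+C\sum_jZ_j^2\le C\frac{k^3}{n}\|d\|^2+O_p\Big(\frac{k^4}{n}\Big)=o_p(1)\|d\|^2,$$

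where the last step uses $k^7/n^2\to0$.

The edf of a subspace is $\sum_l\|e_l\|^2$, for any basis $(e_l)$ orthonormal in $(s,u)+\lambda J(s,u)$. Each term is at most one, so the $N$ constraints lower the edf by at most $N$. The GCV denominator for $\hat f$ is thus at most $\{1+N/(n-m)\}^2\le1+3N/n$ times that for $\tilde f$. But

$$\frac{3N}{n}\|y-\tilde f\|^2\le\frac{3N}{n}\|y\|^2=o_p(1)\|d\|^2,$$

which cannot offset (11). On $\mathcal E$, outside an event of vanishing probability, $\tilde f$ has the strictly smaller score for every $\lambda$. ■

### Proof of Proposition 1

We work in a penalized norm, as do Huang & Su (2021). On each knot interval, $\bar f''$ equals a value of $f''$ on that interval. Its jumps are therefore $O(1/k)$, so $J^*(\bar f)=O(1)$ and the proof of part (ii) is unchanged.

For part (i), put $\ell=n^{-1/7}$ and $\|s\|_*^2=\|s\|^2+(\min\Lambda)J^*(s)$. We claim that

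$$\sup\left\{s^2+\ell^2(s')^2\right\}\le Cn^{-6/7}\|s\|_*^2,\qquad s\in\mathcal S. \tag{12}$$

If $\nu=1/7$, this follows from Lemma 1. Otherwise, let $I\subset[0,1]$ be any interval of length $\ell$. It contains $O(k\ell)$ knots, so by Cauchy–Schwarz the absolute jumps of $s''$ in $I$ total at most $C\{\ell J^*(s)\}^{1/2}$. On $I$, then, $s$ differs from its leftmost quadratic piece by a function $r$ with $r^2+\ell^2(r')^2\le C\ell^5J^*(s)$. Hence (6) holds on $I$ with $C\ell^5J^*(s)$ added on the right. Averaging over $cn\ell$ disjoint triples and using $\min\Lambda\ge cn^{1/7}$ proves (12).

Let $W=\sup_{s\in\mathcal S,\,s\ne0}|(\epsilon,s)|/\|s\|_*$, and let $(e_l)$ be an orthonormal basis for $\|\cdot\|_*$. By (12), $\sum_le_l(x)^2\le Cn^{-6/7}$ for every $x$, so $EW^2=\sum_{i,l}e_l(x_i)^2\le Cn^{1/7}$. For $d=\tilde f-\bar f$, the normal equations give

$$\|d\|^2+\lambda J^*(d)=(f-\bar f,d)-\lambda J^*(\bar f,d)+\sigma(\epsilon,d).$$

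By Cauchy–Schwarz and (5),

$$\|d\|_*\le\{\|d\|^2+\lambda J^*(d)\}^{1/2}\le\|f-\bar f\|+\{\lambda J^*(\bar f)\}^{1/2}+\sigma W=O_p(n^{3/14}).$$

Now (12) gives $\sup|d'|=O_p(n^{-1/14})$. Since $\bar f'\ge\xi$, with probability tending to one $\tilde f'>0$ for every $\lambda$. The two fits and their scores then coincide, and the constrained version is chosen. ■
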